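# A Distributed Constant-Factor Approximation Algorithm for Packet Routing under Heavy Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan and Teo gave an off-line constant-factor approximation algorithm for store-and-forward packet routing and asked whether a distributed algorithm can do as well. We show that it can when the load is heavy. Consider any undirected $N$-node network that is known to its nodes, and polynomially many packets, each known only to its source. A link carries $O(\log N)$ control bits per step; local computation and table space are free. For every fixed $\epsilon>0$, our randomized algorithm delivers all packets in $O(C+N^{\epsilon}D)$ steps with high probability, using queues of size $O(\log N)$. Here $C$ and $D$ are the congestion and dilation of any choice of paths, and the hidden constant depends on $\epsilon$. The approximation ratio is therefore constant whenever some optimal schedule takes at least $N^\epsilon$ times as many steps as its longest path has edges. On hypercubes, butterflies, and bounded-degree expanders, we obtain a constant ratio whenever the optimal time is at least $N^\epsilon$.

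**Key words.** packet routing, distributed algorithms, approximation algorithms, multicommodity flow, cut-matching games

**AMS subject classifications.** 68W15, 68W25, 68M10

## 1. Introduction

Routing on arbitrary networks has been studied in two settings. A central planner who sees all the traffic can come within a constant factor of the best routing time. Sources that choose their paths obliviously must lose a logarithmic factor on some networks, however heavy the traffic. The nodes could try to close this gap by coordinating, but their messages use the same links as the packets, and describing a packet can cost as much as sending it. We show that under heavy load they can coordinate cheaply enough.

### 1.1. Distributed packet routing

We use the following model, in which control traffic is charged in full.

**DEFINITION 1.1 (distributed packet routing).** *A simple connected undirected graph $G=(V,E)$ with $N$ nodes is known to all its nodes. There are $K\le N^{O(1)}$ packets. Packet $i$ must travel from $s_i$ to $t_i$, and initially only $s_i$ knows of it. In each synchronous step, an edge carries in each direction either one packet with an $O(\log N)$-bit header or one $O(\log N)$-bit control message. Packets are not copied, split, or combined. Nodes have private random bits. Local computation, including real arithmetic, and local tables are free. The routing time is the number of steps, including those spent on control, until all packets have arrived.*

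A *path system* gives each packet an $(s_i,t_i)$-path. Its *congestion* is the largest number of times an edge is used, and its *dilation* is the length of its longest path. We use the same terms for walks. The *queue* of an edge consists of the packets that have left their sources and are waiting for that edge. Let $OPT$ be the best off-line routing time.

Leighton, Maggs, and Rao [19] showed that $OPT$ is within a constant factor of the least possible sum of congestion and dilation. Srinivasan and Teo [26] showed how to find suitable paths in polynomial time, and asked whether a constant factor can be attained distributively. Three kinds of distributed algorithm are available.

- *Oblivious path selection.* Räcke [24] approximates the congestion within $O(\log N)$. Ghaffari, Haeupler, and Zuzic [9] approximate congestion and dilation together within polylogarithmic factors; see [27] for improved exponents. Every oblivious scheme loses $\Omega(\log N)$ in congestion on the mesh [4, 21], and scaling up the traffic does not help. Related algorithms that are deterministic [15] or work on unknown networks [16] also lose superconstant factors.
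- *Local flow algorithms.* The methods of [1, 2] find nearly optimal fractional routings. However, a link must handle a separate value for each commodity.
- *Collecting the instance.* Broadcasting the traffic matrix and then applying [26] takes $O(OPT+N^2)$ steps.

Our main result, Theorem 2.1, is an algorithm in the model of Definition 1.1 whose routing time, for any fixed $\epsilon>0$, is with high probability

$$O(C+N^\epsilon D).$$

Here $C$ and $D$ are the congestion and dilation of any path system, and the algorithm knows neither. To our knowledge, this is the first bound for arbitrary networks that is linear in $C$ and loses only an arbitrarily small power of $N$ on $D$.

This answers the question of [26] on undirected networks for every instance having an optimal schedule of dilation at most $OPT/N^\epsilon$. It gives no constant factor for general lightly loaded instances. Also, our queues have logarithmic size, whereas those of [26] have constant size.

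### 1.2. Path selection

The main ingredient, Theorem 3.1, concerns connection requests that admit a path system of known congestion $c$ and dilation $L$, where $\log N\le c\le N$. It finds walks of congestion $O(c)$ in $O(cLN^\epsilon)$ steps.

A constant-factor approximation for multicommodity flow with an $N^\epsilon$ overhead was known in the sequential and parallel models, from Haeupler, Hershkowitz, Li, Roeyskoe, and Saranurak [11]. With bounded link bandwidth, Haeupler, Hershkowitz, and Saranurak [12] compute single-commodity length-constrained flows in time polynomial in $L$ and $\log N$. A recent broadcast algorithm [28] also computes length-constrained flows, by convex optimization.

Our algorithm has three parts.

1. *Convoys* (section 2). Selecting a path for every packet would be too slow. Instead, packets whose destinations share an address prefix form convoys, and each convoy travels to the destination of a random member. A constant number of such trips delivers everything. The grouping along a tree is as in [6], and digit-by-digit routing is familiar from, e.g., [10].
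2. *Flows with few commodities* (section 3.1). Given a coloring of the requests with few colors, we connect sources to arbitrary destinations of the same color, in time linear in $L$. We use the mirror-prox method [23] with Sherman's regularizer [25], analyzed as in [8], in a form that needs no global communication.
3. *From colors to requests* (sections 3.2–3.4). We add these connections as edges of a virtual graph and route the requests over a constant number of virtual edges. This is a cut-matching game [17], close to those of [7, 14]. A sparsity bound from [5, 13] lets us show that adding virtual edges at a slow rate suffices. This is why we lose only a constant factor in congestion.

Throughout, $\epsilon\in(0,1]$ is fixed, and

$$k=\lceil 6/\epsilon\rceil,\qquad B=\lceil 2N^{1/k}\rceil .$$

"With high probability" (w.h.p.) means with probability at least $1-N^{-a}$, for any desired constant $a$. Hidden constants may depend on $\epsilon$, on $a$, and on the exponent in $K\le N^{O(1)}$. We may assume that $N$ is sufficiently large.

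## 2. Approximating the routing time under heavy load

**THEOREM 2.1.** *For every fixed $\epsilon\in(0,1]$ there is a randomized algorithm, in the model of Definition 1.1, with the following property. If the packets have a path system of congestion $C$ and dilation $D$, then w.h.p. the routing time is $O(C+N^\epsilon D)$ and every queue has size $O(\log N)$.*

In this section we derive Theorem 2.1 from the path selection theorem, Theorem 3.1.

### 2.1. Known tools

Knowledge of $G$ is used to fix the following two structures in advance.

**THEOREM 2.2 (see [3]).** *For every $D\ge1$, $G$ contains a family of rooted trees of depth $O(kD)$ such that each node lies in $O(kN^{1/k})$ trees, and any two nodes at distance at most $D$ lie in a common tree.*

**THEOREM 2.3 (see [9]).** *For every $L\ge1$, one can assign to each pair of nodes at distance at most $L$ a distribution on paths between them of length at most $L\log^{O(1)}N$, with the following property. If a multiset of pairs has a path system of congestion $c$ and dilation at most $L$, then sampling a path for each pair puts expected load at most $c\log^{O(1)}N$ on each edge.*

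By Carathéodory's theorem, each distribution can be supported on at most $|E|+1$ paths without changing the expected loads. A header can therefore name the chosen path.

**LEMMA 2.4 (see [19]).** *Suppose that $N^{O(1)}$ packets or messages must follow given walks, with known bounds $C',D'\le N^{O(1)}$ on congestion and dilation. Then w.h.p. they can be delivered distributively in $O(C'+D'\log N)$ steps, with queues of size $O(\log N)$.*

*Proof.* Divide time into frames of $O(\log N)$ steps. Each packet starts in a random one of the first $\lceil C'/\log N\rceil$ frames and then crosses one edge per frame. By the Chernoff bound, each edge is requested $O(\log N)$ times in each frame. ∎

### 2.2. Convoys

We first route *tokens*, which are control messages, one for each packet.

**LEMMA 2.5.** *Suppose that all nodes know numbers $C,D\le N^{O(1)}$ with $D\ge1$ and $C\ge N^{6/k}D$. Suppose also that there is a path system of congestion at most $C$ and dilation at most $D$. Then w.h.p. all tokens can be delivered in $O(C)$ steps, with each token crossing $O(N^{1/k}D)$ edges.*

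*Proof.* Take the trees of Theorem 2.2. Each token chooses a tree containing its source and destination. Fix an Euler tour of each tree, which traverses each tree edge twice. A tour has fewer than $2N\le B^k$ positions, which we write with $k$ digits in base $B$. The *address* of a node is its first position on the tour.

Each token occupies a position of its tour, initially the address of its source. We perform stages $j=0,\dots,k-1$ and maintain two invariants for the undelivered tokens at the start of stage $j$.

(a) A token's position agrees with its destination's address in the first $j$ digits.

(b) There are *witness paths* from the tokens' current nodes to their destinations, with congestion $O(C)$ and dilation $O(D)$.

The witness paths appear only in the analysis. The constants in (b) grow with $j$, and the nodes know them. After $k$ stages, (a) says that every token has arrived.

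*Forming convoys.* Let $q=\lceil C/N^{2/k}\rceil$. The *type* of a token consists of its tree and the first $j+1$ digits of its destination's address. Order the tokens of each type by position and cut them into consecutive blocks of size $q$; the last block may be smaller. Move each block along the tree to the position of its first member. A full block is a *convoy*. The members of an incomplete block continue along the tree to their destinations.

The tree path between two positions uses only edges that the tour traverses between them. By (a), all tokens of one type, and their destinations, lie in the interval of positions with a fixed $j$-digit prefix. A given step of the tour is thus relevant to at most $B$ types. For each type, at most one block gathers across that step, and at most one incomplete block is delivered across it. Each tree therefore loads an edge by at most $4Bq$. Summed over all trees, the congestion is $O(N^{1/k}Bq)=O(C)$. By Lemma 2.4, these moves take $O(C)$ steps.

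The blocks can be computed cheaply. For each value of digit $j+1$, the ranks of the tokens are prefix sums along the tour, restarted at each interval. A second prefix computation gives the most recent position at which a block starts. Each prefix computation takes one upward and one downward sweep of the tree. For all digit values and trees, this takes $O(BN^{1/k}D)=O(C)$ steps.

*Moving convoys.* Prefix each witness path by the reverse of the move just made, and remove cycles. Invariant (b) still holds. Each convoy now picks a uniformly random member as its *leader* and requests a connection to the leader's destination.

The leaders' witness paths put expected load $O(C/q)=O(N^{2/k})$ on each edge, and the convoys choose independently. So w.h.p. the requests have a path system of congestion at most some known $c=\Theta(N^{2/k})$ and dilation $O(D)$. Theorem 3.1 finds walks for them of congestion $O(c)$ and length $O(N^{1/k}D)$, in $O(N^{6/k}D)=O(C)$ steps. Each convoy follows its walk. This takes $O(qc+N^{1/k}D\log N)=O(C)$ steps.

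Every member now occupies the address of its leader's destination, which gives (a) for stage $j+1$. For its new witness, follow the leader's witness path backward and then its own witness path forward, removing cycles. The congestion grows by at most $qc=O(C)$, and the dilation at most doubles. This gives (b). ∎

### 2.3. Unknown parameters and queue sizes

*Proof of Theorem 2.1.* We run phases $i=0,1,\dots$, with $D_i=2^i$ and $C_i=2^i\lceil N^{6/k}\rceil$. Phase $i$ does the following for the packets still at their sources.

1. Run Lemma 2.5 with parameters $C_i,D_i$ for its allotted $O(C_i)$ steps. Discard any token or message that would exceed a limit on time, bandwidth, or number of edges crossed. The nodes record the moves of the tokens.
2. Tokens that ended at their destinations retrace their moves in reverse time order, as acknowledgments.
3. Acknowledged packets follow the walks of their tokens, using Lemma 2.4.

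Even if the guesses are wrong, the walks in step 3 have congestion $O(C_i)$, because they were traversed in $O(C_i)$ steps. Their length is $O(N^{1/k}D_i)$. So w.h.p. the phase takes $O(C_i)$ steps and delivers all acknowledged packets with queues of size $O(\log N)$.

Consider the first phase with $C_i\ge C$ and $D_i\ge D$. The remaining packets satisfy the hypothesis of Lemma 2.5, so w.h.p. all are acknowledged. The total time is $O(C_i)=O(C+N^{6/k}D)$, and $6/k\le\epsilon$. ∎

### 2.4. Consequences

The *edge expansion* of $G$ is the minimum of $|E(S,V\setminus S)|/|S|$ over nonempty sets $S$ with $|S|\le N/2$.

**COROLLARY 2.6.** *For every fixed $\epsilon\in(0,1]$, one algorithm in the model of Definition 1.1 achieves the following routing times w.h.p.*

(a) *$O(OPT)$, if some path system of congestion $O(OPT)$ has dilation at most $OPT/N^\epsilon$.*

(b) *$O(\sum_j T_j+N^\epsilon\max_jT_j)$, if the instance is a union of instances with optimal times $T_1,T_2,\dots$.*

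(c) *$O(OPT+N^\epsilon\Delta/\psi)$, if $G$ has maximum degree $\Delta$ and edge expansion $\psi$.*

*Proof.* Use Theorem 2.1 with $\epsilon/2$. Part (a) is immediate. For (b), take the union of the path systems of the optimal schedules.

For (c), Kolman and Scheideler [18] show that any fractional routing can be replaced by one on paths of length $O(\Delta\psi^{-1}\log N)$, losing a constant factor in congestion. Apply this to the paths of an optimal schedule. Randomized rounding then gives a path system of that dilation and of congestion $O(OPT+\log N)$. ∎

By (b), on any network, a batch of $N^\epsilon$ arbitrary instances, each of optimal time at most $T$, is routed in $O(T)$ steps per instance. By (c), the time is $O(OPT+N^\epsilon)$ on hypercubes, butterflies, and bounded-degree expanders: there $\Delta/\psi$ is polylogarithmic and is absorbed by decreasing $\epsilon$.

## 3. Distributed path selection

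A *request* is a pair $(s_i,t_i)$, initially known only to $s_i$.

**THEOREM 3.1.** *In the model of Definition 1.1, suppose that all nodes know $c$ and $L$, where $\log N\le c\le N$ and $1\le L\le N^{O(1)}$. Suppose that the requests have a path system of congestion at most $c$ and dilation at most $L$. Then w.h.p., in $O(cLN^{4/k})$ steps, the nodes can set up an $(s_i,t_i)$-walk for every request, with congestion $O(c)$ and dilation $O(LN^{1/k})$.*

We discard requests with $s_i=t_i$. A node is then the source of at most $c(N-1)$ requests. So the requests can be given distinct *names* smaller than $N^3$, which we write with $3k$ digits in base $B$.

Request $i$ has its own *source terminal* at $s_i$ and *sink terminal* at $t_i$. There are at most $2c|E|\le N^3$ terminals. Each source first samples a *pilot path* from Theorem 2.3. Over these paths, all requests can w.h.p. exchange one message between their two terminals in $cL\log^{O(1)}N$ steps. In particular, the destinations learn of their requests.

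Some subroutines meet their time or congestion bounds only w.h.p. We compute expectations for the ideal run, in which each subroutine takes as long as it needs. The real run coincides with the ideal one w.h.p. We put

$$\omega=N^{-1/k},\qquad \ell=\lceil L/\omega\rceil .$$

### 3.1. Matching terminals of the same color

**LEMMA 3.2.** *Suppose that $r$ of the requests are colored with $\chi\le N$ colors, and that each of their terminals knows its color. In $O((\chi+c)\ell\log^2N)$ steps we can compute a matching between source and sink terminals of equal color, with a path of length at most $\ell$ for each matched pair. These paths have congestion $O(c)$ w.h.p. If color $\beta$ has $r_\beta$ requests, then its expected number of matched pairs is at least $(r_\beta-d_\beta)/2$, for some $d_\beta\ge0$ with $\sum_\beta d_\beta\le6\omega r$.*

*Proof.* Assume $r\ge1$.

*A linear programming relaxation.* There is a variable $x_i\ge0$ for each color and each direction of each edge. Let $a_{u\beta}$ and $a'_{u\beta}$ count the source and sink terminals of color $\beta$ at node $u$. The constraints are:

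- the net outflow of color $\beta$ from $u$ equals $a_{u\beta}-a'_{u\beta}$;
- the total flow on each edge is at most $c$.

Let $A$ be the constraint matrix and $b$ the right-hand side. Each column of $A$ has three nonzero entries, all $\pm1$. Write $v\sim i$ if $A_{vi}\ne0$. Let $Y$ be the box in which $y_v\in[-1,1]$ for equality rows and $y_v\in[0,1]$ for edge rows. With $\theta=\omega/L$, define

$$\Lambda(x,y)=\theta\|x\|_1+y^T(Ax-b),\qquad \Psi(x)=\max_{y\in Y}\Lambda(x,y).$$

Thus $\Psi(x)$ is $\theta\|x\|_1$ plus the total violation of the constraints. The promised path system gives a feasible $x^*$ with $\|x^*\|_1\le rL$, so $\Psi(x^*)\le\omega r$. We shall find $\bar x>0$ with

$$\Psi(\bar x)\le3\omega r. \tag{3.1}$$

*The iteration.* Let $\Gamma(x,y)=(\theta\mathbf 1+A^Ty,\ b-Ax)$. Define

$$\rho(x,y)=\sum_{v\sim i}\bigl(x_iy_v^2+20(x_i\ln x_i-x_i)\bigr),$$

where the sum is over all pairs $v\sim i$, and let $V_z(z')=\rho(z')-\rho(z)-\langle\nabla\rho(z),z'-z\rangle$.

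Consider one term of $V$, with scalar arguments $(x,y)$ and $(x',y')$. Put $\Delta=y'-y$ and $s=|\sqrt{x'}-\sqrt x|$. Since $|\Delta|\le2$ and $|x'-x|=2s\sqrt{\min(x,x')}+s^2$,

$$|x'-x|\,|\Delta|\le\tfrac14\min(x,x')\Delta^2+6s^2. \tag{3.2}$$

This holds for any number $\Delta$ of absolute value at most 2. The term of $V$ equals

$$x'\Delta^2+2y(x'-x)\Delta+20\bigl(x'\ln(x'/x)-x'+x\bigr).$$

The last bracket is at least $s^2$. By (3.2), the term is at least $\frac12x'\Delta^2+8s^2$. As $x\le2x'+2s^2$, this is at least

$$\tfrac14\max(x,x')\Delta^2+6s^2. \tag{3.3}$$

In particular, $\rho$ is convex. For any points $z,w,u$,

$$\langle\Gamma(w)-\Gamma(z),w-u\rangle=\sum_{v\sim i}A_{vi}\bigl[(y^w_v-y^z_v)(x^w_i-x^u_i)-(x^w_i-x^z_i)(y^w_v-y^u_v)\bigr].$$

Apply (3.2) to both products, bounding each minimum by $x_i^w$. Then (3.3) gives

$$\langle\Gamma(w)-\Gamma(z),w-u\rangle\le V_z(w)+V_w(u). \tag{3.4}$$

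Let $\Pi_z(g)$ minimize $\langle g,\cdot\rangle+V_z(\cdot)$ over $x\ge0$, $y\in Y$. Its optimality condition says that $w=\Pi_z(g)$ satisfies

$$\langle g,w-u\rangle\le V_z(u)-V_w(u)-V_z(w)\quad\text{for all }u. \tag{3.5}$$

In coordinates, $\Pi_z(g)$ is characterized by

$$x_i=x_i^z\exp\Bigl(-\tfrac1{60}\Bigl[g_i+\sum_{v:\,v\sim i}\bigl(y_v^2-(y_v^z)^2\bigr)\Bigr]\Bigr),\qquad
y_v=\operatorname{clip}\left(\frac{2y_v^z\sum_{i:\,v\sim i}x_i^z-g_v}{2\sum_{i:\,v\sim i}x_i}\right), \tag{3.6}$$

where clip is the projection onto the range of $y_v$.

Start from the point $z_0$ with $y=0$ and $x$ uniform of total mass 1. Then iterate

$$w_t=\Pi_{z_t}(\Gamma(z_t)),\qquad z_{t+1}=\Pi_{z_t}(\Gamma(w_t)).$$

*Implementation.* Both ends of an edge hold that edge's $x$-variables and its $y$-variable. Each node holds the $y$-variables of its equality rows. Only $y$-values need to be transmitted. Whenever they are used to compute $x$, we round them to precision $\zeta/100$, where $\zeta=\theta/8$. This needs $O(\log N)$ bits.

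In the maximum norm, the map from $y$ to $\ln x$ in (3.6) is $\frac1{10}$-Lipschitz, and the map from $\ln x$ to $y$ is 1-Lipschitz. After $O(\log N)$ alternations of the two maps, successive values of $y$ thus differ by at most $\zeta/100$. We finish with an exact update of $y$. The result satisfies (3.6) exactly for a vector $g$ whose $x$-coordinates have been changed by at most $\zeta$. One iteration therefore takes $O(\chi\log N)$ steps.

*Convergence.* The $x$-coordinates of $\Gamma$ have absolute value at most 4. So the exponent in (3.6) has absolute value at most $8/60$, and $x^{z_{t+1}}\le\frac32x^{w_t}$.

Fix $u=(x^*,y)$ with $y\in Y$. Add (3.5) for $w_t$ tested at $z_{t+1}$, (3.5) for $z_{t+1}$ tested at $u$, and (3.4) for $z_t,w_t,z_{t+1}$. Including the perturbations, we get

$$\langle\Gamma(w_t),w_t-u\rangle\le V_{z_t}(u)-V_{z_{t+1}}(u)+\zeta\bigl(4\|x^{w_t}\|_1+\|x^*\|_1\bigr).$$

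The left side is $\Lambda(x^{w_t},y)-\Lambda(x^*,y^{w_t})\ge\Lambda(x^{w_t},y)-\omega r$. Also, $V_{z_0}(u)=O(rL\log N)$. Let $\bar x$ be the average of $x^{w_t}$ over $T$ iterations. Averaging and then maximizing over $y$ gives

$$\Psi(\bar x)\le\tfrac98\omega r+\tfrac12\theta\|\bar x\|_1+O(rL\log N)/T.$$

Since $\theta\|\bar x\|_1\le\Psi(\bar x)$, some $T=O(\ell\log N)$ yields (3.1).

*Rounding.* Let $\mathrm{in}_{u\beta}$ and $\mathrm{out}_{u\beta}$ be the inflow and outflow under $\bar x$, and put

$$W_{u\beta}=\max(\mathrm{in}_{u\beta}+a_{u\beta},\ \mathrm{out}_{u\beta}+a'_{u\beta}).$$

Each source terminal sends out an independent *probe* of its color. At $u$, a probe of color $\beta$ takes each outgoing arc $i$ of that color with probability $\bar x_i/W_{u\beta}$. It stops at each sink terminal of that color at $u$ with probability $1/W_{u\beta}$. Otherwise it is discarded. Before crossing an edge with total flow $X>c$, it is discarded with probability $1-c/X$. It is also discarded if it attempts more than $\ell$ moves.

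By induction on the number of moves, the expected number of visits to $u$ by probes of color $\beta$ is at most $a_{u\beta}+\mathrm{in}_{u\beta}\le W_{u\beta}$. Hence the expected number of probes discarded at nodes and edges is at most the total constraint violation, which is at most $3\omega r$. The expected total number of moves is at most $\|\bar x\|_1\le3rL$, so the length limit discards at most another $3\omega r$ in expectation. Let $d_\beta$ be the expected number of discarded probes of color $\beta$.

Each sink terminal accepts one of the probes that stop there. If it expects $\mu$ probes, then $\mu\le1$, and it receives at least one with probability at least $1-e^{-\mu}\ge\mu/2$. This proves the bound on the number of matched pairs.

An edge is crossed at most $c$ times in expectation. So w.h.p. it is used by $O(c)$ distinct probes, and each move takes $O(c)$ steps. Finally, we turn the walk of an accepted probe into a path by keeping only its last exit from each node. ∎

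### 3.2. Virtual graphs

A *virtual graph* is a graph on terminals whose edges are embedded as walks in a host graph. The host is $G$ or another virtual graph, and the walks are stored as forwarding pointers. In one *round*, adjacent vertices exchange $O(\log N)$ bits. If the embedding has congestion at most $\eta\ge1$ and dilation at most $d\ge1$, then a round can be simulated in $O(\eta d)$ rounds of the host.

Our virtual graphs have at most $n=N^3$ vertices and $N^{O(1)}$ edges. Fix

$$\kappa=300k^2,\qquad h=6\kappa^2,\qquad p=n^{-4/\kappa}/8,\qquad \delta=1/(48k),\qquad \phi=p\delta/4.$$

Note that $\kappa$, $h$, and $\delta$ are constants. A request is *far* in a graph if its terminals are at distance more than $h$, and *near* otherwise.

We need three facts. The first uses random shifts in the manner of [22].

**LEMMA 3.3.** *In $O(1)$ rounds, a virtual graph can draw a separator: a pair $(S,S')$ of vertex sets at distance at least $2\kappa$. Each far request is separated, meaning that its source terminal lies in $S$ and its sink terminal in $S'$, with probability at least $p$.*

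*Proof.* Each vertex $u$ draws independent integers $R_u,R'_u\ge0$ with $\Pr(R\ge j)=n^{-j/\kappa^2}$ and truncates them at $3\kappa^2$. Let $f(v)=\max_u(R_u-\operatorname{dist}(u,v))$, and define $f'$ likewise from $R'$. Put $S=\{f-f'\ge4\kappa\}$ and $S'=\{f-f'\le0\}$. Since $f-f'$ changes by at most 2 along an edge, these sets are at distance at least $2\kappa$.

By symmetry, $\Pr(v\in S')\ge1/2$. Now ignore the truncation, condition on $R'$, and examine the vertices in a fixed order. With overall probability at least $1/2$, some $u$ has $R_u\ge f'(v)+\operatorname{dist}(u,v)$. The first such $u$ exceeds this threshold by at least $4\kappa$ with conditional probability $n^{-4/\kappa}$. Truncation matters with probability at most $2n^{-2}$, so $\Pr(v\in S)\ge n^{-4/\kappa}/4$.

The values at $v$ depend only on vertices within distance $3\kappa^2$. They are therefore independent at the two terminals of a far request. ∎

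The second fact is the bound on parallel greedy graphs [5, 13]. We include the argument by increasing walks.

**LEMMA 3.4.** *Start with an empty graph on $2r\le n$ vertices. Repeatedly delete any edges, or add a matching whose edges join vertices currently at distance at least $2\kappa$. Then the graph never has more than $2\kappa n^{1/\kappa}r$ edges.*

*Proof.* Put $\nu=2r$, and suppose that there are $m\ge\kappa\nu$ edges. Call a walk *increasing* if its edges were added at strictly increasing times. Let $X$ count the increasing walks with $\kappa$ edges.

Suppose that two different such walks had the same start and end. Remove their common final edges, and consider the later of the two last edges that remain. Its ends would be joined by at most $2\kappa-1$ earlier edges, which is impossible. Hence $X\le\nu^2$.

Next, take any subgraph with $m'$ edges. Put a walker on each vertex, and process the matchings in order, swapping the walkers across each edge. The walkers trace increasing walks of total length $2m'$. So if $m'\ge\kappa\nu/2$, there is an increasing walk with $\kappa$ edges. Repeatedly deleting an edge of such a walk shows that there are at least $m'-\kappa\nu/2$ of them.

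Keep each edge independently with probability $\kappa\nu/m$ and take expectations. This gives $(\kappa\nu/m)^\kappa X\ge\kappa\nu/2\ge\nu$, so $m\le\kappa\nu^{1+1/\kappa}$. ∎

The third fact is a form of the path-counting method of [12, 20].

**LEMMA 3.5.** *Let $S,S'$ be disjoint vertex sets in a multigraph of size $N^{O(1)}$. In $O(\log^3N)$ rounds we can find, w.h.p., a maximal family of edge-disjoint walks from $S$ to $S'$ that have length at most $h$ and pairwise distinct ends.*

*Proof.* The *elements* of a walk are its edges and its two ends. A walk from $S$ to $S'$ of length at most $h$ is *available* if it shares no element with a chosen walk. The *count* of an element is the number of its occurrences in available walks. Initially all counts are at most some $Q=N^{O(1)}$.

Suppose that all counts are at most $Q$. Sample each available walk an independent Poisson number of times, with mean $1/((h+2)Q)$. Choose the samples that share no element with another sample. To implement this, count the walks backward from $S'$ by dynamic programming, and extend the samples forward in proportion to these numbers. W.h.p. each edge sees $O(\log N)$ samples, so this takes $O(\log N)$ rounds.

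A given available walk is chosen with probability at least $e^{-1}/((h+2)Q)$. An element of count at least $Q/2$ lies in at least $Q/(2h)$ available walks, and at most one of them is chosen. So it is used with constant probability. After $O(\log N)$ repetitions, w.h.p. all counts are at most $Q/2$. We halve $Q$ in this way until $Q<1$. ∎

### 3.3. Routing or cutting

The next lemma routes most requests in a virtual graph, apart from those that a small set of edges makes far. It makes no assumption that a good routing exists.

Call a virtual graph with requests *$j$-split* if it is a disjoint union of subgraphs, called *parts*, with two properties. Both terminals of each request lie in the same part, and the names of the requests in a part agree except in their last $j$ digits. Every virtual graph is $3k$-split.

**LEMMA 3.6.** *Let $0\le j\le3k$, and let $H$ be $j$-split, with at most $r$ requests. In $O(Bn^{14j/\kappa}\log^3N)$ rounds we can compute a set $F$ of at most $\phi r$ edges, and walks in $H$ for some of the requests, such that:*

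(a) *the walks have length at most $h^{j+1}$ and congestion $O(n^{14j/\kappa})$;*

(b) *the expected number of exceptions is at most $j\delta r$, where an exception is a request that receives no walk and is near in $H-F$.*

*Proof.* For $j=0$, each part has at most one request. Use breadth-first search to depth $h$, and let $F=\emptyset$.

For $j\ge1$, put

$$T=\lceil10\kappa n^{1/\kappa}/(p\delta)\rceil,\qquad \eta=\lceil Th/\phi\rceil,$$

so that $T\eta=O(n^{14/\kappa})$. Give each edge of $H$ a stock of $\eta$ parallel copies. At any time, let $F$ be the set of edges whose stock is exhausted.

We maintain a virtual graph $H'$ on the terminals of the requests, hosted in $H$ and initially empty. Its edges will join only terminals that lie in the same part of $H$ and whose names also agree in the next digit. Hence $H'$ is $(j-1)$-split. Perform the following $T$ times.

1. Apply the lemma for $j-1$ to $H'$ and the requests that have no walk yet. Expand the resulting walks into $H$, and delete the resulting edge set from $H'$.
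2. Draw a separator $(S,S')$ in $H'$.
3. For each of the $B$ values of the next digit in turn, consider the requests with that digit and no walk. Apply Lemma 3.5 to the remaining edge copies of $H$, connecting their source terminals in $S$ to their sink terminals in $S'$. Add the walks found as edges of $H'$, and remove the copies they use.

At most $Trh$ copies are used, so $|F|\le\phi r$. The embedding of $H'$ has dilation at most $h$ and congestion at most $h\eta$. This gives (a). The number of rounds satisfies $\tau_j=O(T\eta)(\tau_{j-1}+B\log^3N)$, as required.

For (b), call a request *live* if it has no walk and is near in $H-F$. A request that stops being live never becomes live again. Let $Z$ be the expected number of live requests at the end.

After step 1 of any iteration, the induction hypothesis shows that, in expectation, at least $Z-(j-1)\delta r$ live requests are far in $H'$. Each is separated in step 2 with probability at least $p$. By maximality in step 3, a separated live request either gets a new edge at one of its terminals or stops being live. If $m$ is the total number of edges ever added to $H'$, it follows that

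$$pT\bigl(Z-(j-1)\delta r\bigr)\le2E[m]+r.$$

The edges added in one iteration form a matching between $S$ and $S'$, so Lemma 3.4 applies. At most $T\phi r$ edges are deleted. Thus $m\le2\kappa n^{1/\kappa}r+T\phi r$, and

$$2m+r\le5\kappa n^{1/\kappa}r+2T\phi r\le pT\delta r.$$

Therefore $Z\le j\delta r$. ∎

We call the case $j=3k$ ROUTE. Put

$$\alpha=h^{3k+1},\qquad\lambda=\lceil N^{1/(2k)}\rceil .$$

The number $\alpha$ is a constant. Since $n^{42k/\kappa}=N^{0.42/k}$, ROUTE takes $O(B\lambda)$ rounds, and its walks have length at most $\alpha$ and congestion at most $\lambda$. It has at most $r/16$ exceptions in expectation.

### 3.4. Obtaining a constant factor

One call of ROUTE may use the virtual edges very unevenly. We compensate by calling it many times and retiring each virtual edge once it has been used about $128\alpha\lambda$ times. One new matching per $\lambda$ calls turns out to be enough to replace the retired edges.

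**LEMMA 3.7.** *Suppose that $r$ of the requests are divided into $O(\log N)$ groups, with $r_g$ requests in group $g$. We can give some of them walks in $G$, each a concatenation of at most $\alpha$ paths of length at most $\ell$, with total congestion $O(c)$ w.h.p. The expected number of requests in group $g$ without a walk is at most $r_g/4+e_g$, where $e_g\ge0$ and $\sum_ge_g\le12\omega r$. The time is $O(cLN^{4/k}/\log N)$.*

*Proof.* Each group $g$ has a virtual graph $H_g$ on its terminals, hosted in $G$ and initially empty. We run $M=\lceil n^{2/\kappa}\rceil$ *epochs*, each with four steps.

1. In each $H_g$, call ROUTE $\lambda$ times, each time for all requests of the group, and record the walks. After each call, delete the edges that all recorded walks together have used at least $128\alpha\lambda$ times. The sets $F$ returned by the calls are not deleted.
2. Delete the edges that belonged to at least $\lambda/(16h)$ of this epoch's sets $F$.
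3. Draw $\lceil1/p\rceil$ independent separators in each $H_g$. Using its pilot path, each request finds the first separator that separates it, if any. Its color is the pair formed by its group and the index of that separator.
4. Apply Lemma 3.2 once to all colored requests, and add the matched pairs as edges of the respective graphs $H_g$.

At the end, each request picks one of its group's $M\lambda$ calls uniformly at random. It takes the walk it received in that call, if there is one.

*Congestion.* The paths of all virtual edges ever created have total congestion $O(Mc)$. The recorded walks use each virtual edge at most $129\alpha\lambda$ times. So their total congestion in $G$ is $O(M\lambda c)$, and the final choice puts expected load $O(c)$ on each edge. The choices are independent, and each contributes at most $\alpha$ to any edge. Since $c\ge\log N$, the congestion is $O(c)$ w.h.p.

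*Few requests are far.* Fix $g$. Let $f_t$ be the number of far requests in $H_g$ after step 2 of epoch $t$. Each of them is colored with probability at least $1/2$. By Lemma 3.2, the expected number of edges added to $H_g$ in this epoch is at least $E[f_t]/4-d_{g,t}/2$. Here $d_{g,t}\ge0$ is the expected sum of $d_\beta$ over the group's colors, and $\sum_gd_{g,t}\le6\omega r$.

We now bound the total number of edges added to $H_g$ from above.

- The recorded walks have total length at most $M\lambda\alpha r_g$. So step 1 deletes at most $Mr_g/128$ edges in all.
- Step 2 deletes at most $16h\phi r_g$ edges per epoch.
- A new edge joins terminals of equal color, which lie on opposite sides of one separator. So by Lemma 3.4, at most $2\kappa n^{1/\kappa}r_g$ edges remain at the end.

For large $N$, the total is at most $Mr_g/64$. Setting $e_g=(2/M)\sum_td_{g,t}$, we obtain $\sum_ge_g\le12\omega r$ and

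$$\frac1M\sum_tE[f_t]\le\frac{r_g}{16}+e_g. \tag{3.7}$$

*Near requests usually receive walks.* Consider a request that is near after step 2 of an epoch, and fix a path of at most $h$ edges between its terminals. This path was present in all $\lambda$ calls of the epoch. Each of its edges belonged to fewer than $\lambda/(16h)$ of the sets $F$. So the path avoids $F$ in all but at most $\lambda/16$ calls. In those calls, the request either received a walk or was an exception.

Averaged over the calls of epoch $t$, the expected number of requests without a walk is therefore at most $E[f_t]+r_g/16+r_g/16$. Together with (3.7), this proves the stated bound.

*Time.* A round in $H_g$ costs $O(Mc\ell)$ steps. There are $O(M\lambda^2B\log N)$ rounds over all groups. They take $O(M^2cLN^{3/k}\log N)$ steps in all, which dominates the cost of the pilot messages and of Lemma 3.2. Since $M^2=O(N^{12/\kappa})$, the bound follows. ∎

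It remains to serve all requests. Simply repeating Lemma 3.7 on the failures would lose a logarithmic factor in congestion, so we reweight instead.

*Proof of Theorem 3.1.* Suppose that $r$ requests remain. Apply Lemma 3.7 to all of them $J=\lceil2\log_2(1/\omega)\rceil$ times. Each time, group the requests by the number $g$ of walks they have received so far.

Let $\Phi=\sum_g2^{-g}r_g$. A request's contribution to $\Phi$ halves when it receives a walk. So one application turns $\Phi$ into a value with conditional expectation at most

$$\sum_g2^{-g}\Bigl(r_g-\tfrac12\bigl(\tfrac34r_g-e_g\bigr)\Bigr)\le\tfrac58\Phi+6\omega r.$$

Since $(5/8)^J\le\omega$, at the end we have $E[\Phi]\le17\omega r$.

Call a request *settled* if it has at least $J_0=\frac12\log_2(1/\omega)$ walks. An unsettled request contributes more than $\sqrt\omega$ to $\Phi$. So at most $17\sqrt\omega\,r$ requests are unsettled in expectation.

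Each settled request keeps one of its walks, chosen uniformly at random. The expected load of an edge is $O(cJ/J_0)=O(c)$. As before, the congestion is $O(c)$ w.h.p.

Repeat this procedure on the unsettled requests. Each repetition multiplies their expected number by at most $17N^{-1/(2k)}$, so after $O(k)$ repetitions w.h.p. none remains. The total congestion is $O(c)$, and every walk has length at most $\alpha\ell=O(LN^{1/k})$.

Finally, each source sends one message along its walk to install forwarding pointers, indexed by name and hop number. We used Lemma 3.7 $O(\log N)$ times, so the total time is $O(cLN^{4/k})$. ∎

## 4. Conclusion

On a known undirected network, polynomially many packets can be routed distributively in $O(C+N^\epsilon D)$ steps, with all coordination paid for in link bandwidth. Under heavy load, the logarithmic loss of oblivious routing can therefore be avoided without a central planner.

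Several questions remain. Our constant is large, since $\alpha=(1/\epsilon)^{O(1/\epsilon)}$; can it be made polynomial in $1/\epsilon$? Can $N^\epsilon$ be replaced by a polylogarithmic factor while the coefficient of $C$ stays constant? And can the queues be reduced to constant size, as in the off-line result of [26]?
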